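# The Oracle Complexity of Hidden Basis Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient iteration of Belkin, Rademacher and Voss recovers the hidden basis of an orthogonally decomposable (odeco) function on $\mathbb R^d$. It converges with an order $p>1$ determined by the convexity of the contrast functions. We show that no algorithm with access to the gradient has a higher order on this class, in any dimension $d\ge2$.

If gradients have error $\epsilon=2^{-L}$, then finding a single basis vector to comparable accuracy takes $\log_p(L/\log L)-O_d(1)$ rounds of queries, even with randomization and polynomial parallelism. This is attained up to an additive term depending only on $d$. When the contrasts vanish to a common order, the cost is paid only once: $\log_p(L/\log L)+O(d)$ queries recover the entire basis, and the query complexity is $\Theta(d+\log\log(1/\epsilon))$. Finally, for odeco tensors with unit weights and exact gradients, finding one component to accuracy $\eta$ takes $\Theta(\min\{\log\log(d/\eta),\sqrt d\})$ queries.

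## 1 Introduction

The power method is the simplest way to compute an eigenvector of a symmetric matrix, but it is not the best use of matrix-vector products. The Lanczos method, which remembers earlier products, converges faster and terminates after $d$ steps.

Belkin, Rademacher and Voss [1] extended the power method to *odeco functions*
$$F(u)=\sum_i g_i(\langle u,e_i\rangle),$$
where the $e_i$ are unknown orthonormal vectors and the unknown contrasts $g_i$ satisfy a convexity condition. Their *gradient iteration* $u\mapsto\nabla F(u)/\|\nabla F(u)\|$ includes cumulant-based FastICA [2] and the tensor power method [3]. It converges superlinearly, with an order that we denote by $p$. Given gradients with error $\epsilon$, their robust algorithm finds the basis to accuracy $O(\epsilon)$ with $\operatorname{poly}(d)\log\log(1/\epsilon)$ queries.

In this paper we ask how much better any algorithm can do. There are three answers.

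1. *The order $p$ cannot be raised.* For odeco functions there is no analogue of the Lanczos method, even in the plane.
2. *The factor $\operatorname{poly}(d)$ can be replaced by an additive $O(d)$*, and by nothing smaller, when the contrasts vanish to a common order. A single orbit of gradient iteration can refine all $d$ vectors at once.
3. *For tensors with exact gradients, the order $p$ is optimal for the first $c\sqrt d$ queries.* With $C\sqrt d$ queries, a component can be found exactly.

The table summarizes the bounds. Here $L=\log(1/\epsilon)$ and $\ell=\log_p(L/\log L)$.

| Task | Queries necessary | Queries sufficient |
|---|---|---|
| One vector of an odeco function | $\ell-\log_p\log d-O(1)$ | $\ell+d^{O(1)}$ |
| Whole basis, common order | $\max\{d/4,\ \ell-\log_p\log d\}-O(1)$ | $\ell+O(d)$ |
| One vector of a tensor, exact gradients | $\Omega(\min\{\log\log\frac d\eta,\sqrt d\})$ | $O(\min\{\log\log\frac d\eta,\sqrt d\})$ |

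**Organization of the paper.** Section 2 gives the model, the results and their relation to earlier work. Section 3 proves the lower bound for odeco functions. Section 4 treats exact gradients and tensors. Section 5 gives the matching algorithms. Standard facts are collected in Appendix A.

## 2 The query model and the main results

Let $E=(e_1,\dots,e_d)$ be an orthonormal basis of $\mathbb R^d$, with $d\ge2$. We index vectors by this basis, so $u_i=\langle u,e_i\rangle$ and $F(u)=\sum_i g_i(u_i)$.

Fix $\alpha\ge\beta>0$ and $\delta\ge\gamma>0$. Following [1], we call $F$ *robust* if every $g_i\in C^2([-1,1])$ is even or odd, and $h_i(t)=g_i(\sqrt t)$ satisfies $h_i(0)=h_i'(0^+)=0$ and
$$\beta t^{\delta-1}\le|h_i''(t)|\le\alpha t^{\gamma-1}\qquad(0<t\le1).$$
Put $p=1+2\gamma$, $q=1+2\delta$ and $\psi_i=g_i'$. The case $\gamma=\delta$ is the case of a common order. It contains the tensor, ICA and Gaussian mixture examples of [1].

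Positive constants $c,C$ and implied constants depend only on $\alpha,\beta,\gamma,\delta$. Logarithms without a subscript have base 2.

An *$\epsilon$-approximation* is a map $\widehat{\nabla F}$ that is within $\epsilon$ of $\nabla F$ on the unit ball. An algorithm queries it in rounds, choosing each batch from earlier answers and its own randomness. Computation between queries is unrestricted.

The algorithm *finds a vector to accuracy $\eta$* if it outputs a unit vector within $\eta$ of some $\pm e_i$. An *$\eta$-recovery* is a list with one such vector for each $i$. Success is required with probability at least $2/3$, for every robust $F$ and every $\epsilon$-approximation.

We take the basis to be complete. The lower bounds apply to $m\ge2$ hidden vectors in a larger space, with $m$ in place of $d$, because revealing their span can only help.

### 2.1 Summary of the results

**Theorem 2.1 (The order $p$ is optimal).** *Let $\alpha>\beta$, let $0<\epsilon\le\eta\le1/2$, and put $L=\log(1/\epsilon)$. If an algorithm finds a vector to accuracy $\eta$ with $n\ge1$ queries in $R$ rounds, then*
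$$R\ \ge\ \log_p\frac{\log(1/\eta)}{\log(ndL)}-C .$$

**Theorem 2.2 (Matching algorithms).** *There are $C_0,C_*$ such that the following hold for all $\epsilon\le d^{-C_*}$, with $\ell=\log_p(L/\log L)$.*

1. *A vector can be found to accuracy $C_0\epsilon$ with $\ell+d^C$ queries. A $C_0\epsilon$-recovery can be found in $\ell+d^C$ rounds of at most $d+1$ queries.*
2. *If $\gamma=\delta$, a $C_0\epsilon$-recovery can be found with $\ell+Cd$ queries in total.*

**Corollary 2.3.** *Let $\alpha>\beta$, $\gamma=\delta$ and $\epsilon\le d^{-C_*}$. The least number $N$ of queries for a $C_0\epsilon$-recovery satisfies*
$$\max\{d/4,\ \ell-\log_p\log d\}-C\ \le\ N\ \le\ \ell+Cd .$$
*In particular, $N=\Theta(d+\log\log(1/\epsilon))$.*

**Theorem 2.4 (Tensors).** *Fix an integer $p\ge2$, and let $F(u)=\frac1{p+1}\sum_iu_i^{p+1}$ with only the basis unknown. Let $d$ be sufficiently large and $0\le\eta\le1/2$. The least number $n$ of exact gradient queries that finds a vector to accuracy $\eta$ satisfies*
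$$n=\Theta\big(\min\{\log\log(d/\eta),\ \sqrt d\}\big).$$
*More precisely, if $40(n+1)^2\le d$, then $\log(d/\eta)\le C(n+1)p^n$.*

We make three remarks on the scope of these results.

1. In Theorem 2.1 the ratio $\alpha/\beta$ may be arbitrarily close to 1. The oracle in the proof merely rounds the query point and then answers exactly.
2. Finite precision is needed in Theorem 2.1, but it enters weakly. A bounded number of queries can reach accuracy $\eta$ only with $\eta^{-\Omega(1)}$ *bits* of precision. Theorem 2.2 shows that the term $\log L$ is real.
3. For $\gamma<\delta$ we determine the cost of one vector and the number of rounds, up to additive terms in $d$. The total number of queries for the whole basis remains open in that case. We do not optimize the noise exponent $C_*$.

### 2.2 Connections to earlier work

**Odeco functions and tensors.** The works [1, 2, 3] analyze particular iterations; see [4] for a recent account of the tensor case. Finite-difference Hessians recover sums of ridge functions when third derivatives are bounded [5]. The class of [1] has no such bound. This is what makes Theorem 2.1 possible, and it is why Theorem 2.2 needs new algorithms.

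**Query lower bounds.** Simchowitz, El Alaoui and Recht [6] proved an $\Omega(\log d)$ bound for the top eigenvector of a matrix. Theorem 2.4 is a counterpart for odeco tensors. Wu and Zhou [7] bound the speed of power iteration on random overcomplete tensors. Khoury [8] determines the query complexity of spiked tensor PCA, where the obstacle is Gaussian noise. We know of no earlier lower bound for arbitrary algorithms in either of our models.

**Optimal orders of convergence.** Such results are classical for root finding [9, 10], and a $\log\log(1/\epsilon)$ bound is known for second-order convex optimization [11]. They concern other oracles and function classes. Borrowed techniques are credited where they are used.

### 2.3 Two basic estimates

Both estimates are essentially in [1]. For $x>0$ we have $\psi_i(x)=2xh_i'(x^2)$ and $\psi_i'(x)=2h_i'(x^2)+4x^2h_i''(x^2)$. Since $h_i'$ and $h_i''$ have the same sign,
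$$c|x|^q\le|\psi_i(x)|\le C|x|^p,\qquad c|x|^{q-1}\le|\psi_i'(x)|\le C|x|^{p-1}.\tag{2.1}$$
Let $\hat G(u)=\widehat{\nabla F}(u)/\|\widehat{\nabla F}(u)\|$.

**Lemma 2.5.** *Let $C\le A\le L$. From a unit vector within $2^{-A}$ of $\pm e_i$, at most $\log_p(L/A)+C$ steps of $\hat G$ reach accuracy $C_0\epsilon$.*

*Proof.* At distance $\rho\le1/2$ from $\pm e_i$, the $i$th coordinate of $\nabla F$ has modulus at least $c$. The other coordinates have total norm at most $C\rho^p$. One step therefore gives distance at most $C_0\max\{\rho^p,\epsilon\}$. After $k$ steps the distance is at most $\max\{(C2^{-A})^{p^k},C_0\epsilon\}$. ∎

## 3 Optimality of the order of convergence

In this section we prove Theorem 2.1. The basis and the contrasts are drawn at random, and the argument alternates between two facts.

First, suppose that every query, and every sum or difference of two queries, makes an angle of at least $\rho$ with all the hyperplanes $e_i^\perp$. Then rotating the basis by somewhat less than $\rho^p$ hardly changes the likelihood of the answers. Second, if the likelihood is flat at that scale, the next queries cannot be aimed at a hyperplane much more accurately than $\rho^p$.

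Put $B=ndL$. Since $B\ge2$, constants can be absorbed into powers of $B$.

### 3.1 A random odeco function

Given a continuous $a_i:[0,1]\to\mathbb R$, let $g_i$ be the even function with $g_i(0)=0$ and
$$\psi_i(x)=x\int_0^{|x|^{p-1}}a_i(s)\,ds.\tag{3.1}$$
Then $g_i\in C^2$ and $h_i''(t)=\frac\gamma2t^{\gamma-1}a_i(t^\gamma)$. Hence $F$ is robust if all the $a_i$ take values in $[2\beta/\gamma,2\alpha/\gamma]$. Call this event $\mathcal A$.

Let $E$ be Haar distributed on $O(d)$. Independently, set
$$a_i(s)=\bar a+\sigma\sum_{\nu\ge0}(\nu+1)^{-2}Z_{i\nu}(2^\nu s),\qquad \bar a=\frac{\alpha+\beta}\gamma,\qquad\sigma=\frac cd .$$
The $Z_{i\nu}$ are independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|s|}$.

The supremum of such a process over a unit interval has Gaussian tails. Thus $\mathbb E\max_i\sup_{[0,2^\nu]}|Z_{i\nu}|\le C\sqrt{\nu+\log d}$. It follows that the series converges uniformly almost surely, and that $\mathbb P(\mathcal A)\ge0.99$ when $c$ is small. The covariance function of $a_i$ is
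$$K(s)=\sigma^2\sum_{\nu\ge0}(\nu+1)^{-4}e^{-2^\nu|s|}.$$

**Lemma 3.1.** *Let $I_1,\dots,I_k\subset[0,1]$ be consecutive adjacent intervals of positive length, with $k\le n$. Let $\Sigma$ be the covariance matrix of the averages of $a_i$ over them.*

1. *The least eigenvalue of $\Sigma$ is at least $\frac{\sigma^2}{12n}\big(2+\max_j\log(1/|I_j|)\big)^{-4}$.*
2. *If each length changes by a factor in $[1-\theta,1+\theta]$, where $\theta\le1/2$, then each entry of $\Sigma$ changes by at most $C\theta$.*

*Proof.* For a unit vector $v\in\mathbb R^k$ let $\phi=\sum_jv_j\mathbf 1_{I_j}/|I_j|$, so that $v^T\Sigma v=\operatorname{Var}\int\phi a_i$. Choose $j$ with $v_j^2\ge1/n$, and choose $\kappa=2^\nu$ with $1\le\kappa|I_j|\le2$. Put
$$V=\operatorname{Var}\int\phi(s)Z_{i\nu}(\kappa s)\,ds=\frac1{2\pi}\int|\hat\phi(\omega)|^2\frac{2\kappa}{\kappa^2+\omega^2}\,d\omega .$$
Let $b$ be the tent function of height one on $I_j$. By Parseval's identity and Cauchy–Schwarz,
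$$\frac{v_j^2}4=\Big(\int\phi b\Big)^2\le V\cdot\frac1{2\kappa}\int(\kappa^2b^2+b'^2)\le3V.$$
Since $v^T\Sigma v\ge\sigma^2(\nu+1)^{-4}V$, part 1 follows.

For $l<j$, the entry $\Sigma_{lj}$ is the mean over $(s,t)\in[0,1]^2$ of
$$K\Big(s|I_l|+\sum_{l<m<j}|I_m|+t|I_j|\Big).$$
The entry $\Sigma_{jj}$ is the mean of $K((s-t)|I_j|)$. Each argument changes by a factor in $[1-\theta,1+\theta]$, and $|sK'(s)|\le C$ for $s\ne0$. This gives part 2. ∎

The oracle rounds the query toward zero, in the ambient coordinates, to the lattice $\tau\mathbb Z^d$ with $\tau=c\epsilon/\sqrt d$. It returns the exact gradient there. On $\mathcal A$ this is an $\epsilon$-approximation, by (2.1).

We may therefore assume that all queries are lattice points of the ball. As $\nabla F$ is odd, we may assume that they are nonzero and distinct up to sign. We may also assume $R\le n$. By averaging, it suffices to treat deterministic algorithms.

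### 3.2 Stability of the likelihood

A *transcript* $T$ lists the queries $x_1,\dots,x_k$ and answers $y_1,\dots,y_k$ of some initial rounds. Fix $E$ and the queries. Suppose that for each $i$ the numbers $|\langle x_j,e_i\rangle|$ are distinct and nonzero. Then the answers have a Gaussian density $f_E(T)$, which is a product of $d$ factors. For the remaining $E$, which form a null set, put $f_E(T)=0$.

To compute the $i$th factor, change the signs of pairs $(x_j,y_j)$ and reorder them so that $t_j=\langle x_j,e_i\rangle$ satisfies $0=t_0<t_1<\dots<t_k$. Here $x_0=y_0=0$. Define
$$w_j=\langle y_j,e_i\rangle,\qquad I_j=[t_{j-1}^{p-1},t_j^{p-1}],\qquad D_j=\frac{w_j/t_j-w_{j-1}/t_{j-1}}{|I_j|},$$
with $w_0/t_0=0$. By (3.1), $D_j$ is the average of $a_i$ over $I_j$. The map $w\mapsto D$ is triangular, so the $i$th factor is
$$\prod_j\frac1{t_j|I_j|}\cdot\frac{\exp\big(-\frac12(D-\bar a\mathbf 1)^T\Sigma^{-1}(D-\bar a\mathbf 1)\big)}{\sqrt{\det(2\pi\Sigma)}}.\tag{3.2}$$

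Adaptivity does not change this formula. There are finitely many possible query sequences. The algorithm asks a given one exactly when the answers at those points lie in a certain set, and this set does not depend on $E$. Thus $f_E$ is the density of the algorithm's transcript given $E$, with respect to a measure $dT$ that does not depend on $E$.

The *test vectors* of a list of queries are the $x_j$ and the $x_j\pm x_l$ with $j<l$. There are at most $n^2$ of them, each of norm at least $\tau$. The list is *$\rho$-generic* if
$$|\langle z,e_i\rangle|\ge\rho\|z\|\quad\text{for every test vector }z\text{ and every }i.$$
The pair $(E,T)$ is *$r$-stable* if $f_{E'}(T)\ge\frac12f_E(T)$ for all $E'\in O(d)$ with $\max_i\|e_i'-e_i\|\le r$.

**Lemma 3.2.** *Let $\epsilon\le\rho\le1$. If $\mathcal A$ holds and the queries of $T$ are $\rho$-generic, then $(E,T)$ is $\rho^pB^{-C_1}$-stable.*

*Proof.* Put $\theta=B^{-C_1}$ and move $e_i$ by at most $r=\rho^p\theta$, keeping $T$ fixed. We follow each quantity in (3.2). Write $\Delta t_j=t_j-t_{j-1}$ and $\Delta w_j=w_j-w_{j-1}$.

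By genericity, $\|x_j\|\le t_j/\rho$ and $\|x_j-x_{j-1}\|\le\Delta t_j/\rho$. Hence $t_j$ and $\Delta t_j$ change by factors $1+O(\theta)$, and the ordering is preserved. The formula
$$|I_j|=(p-1)\Delta t_j\int_0^1(t_{j-1}+s\Delta t_j)^{p-2}ds\ \asymp\ t_j^{p-2}\Delta t_j$$
shows that $|I_j|$ also changes by a factor $1+O(\theta)$. It further gives $|I_j|\ge c(\rho\tau)^p$, so $\log(1/|I_j|)\le C(L+\log d)$. By Lemma 3.1, $\|\Sigma^{-1}\|\le B^C$, and the entries of $\Sigma$ change by $O(\theta)$.

By (2.1), $|w_j|\le Ct_j^p$ and $|\Delta w_j|\le Ct_j^{p-1}\Delta t_j$. Their changes are at most
$$r\|y_j\|\le Cr(t_j/\rho)^p=C\theta t_j^p$$
and
$$r\|y_j-y_{j-1}\|\le Cr(t_j/\rho)^{p-1}\Delta t_j/\rho=C\theta t_j^{p-1}\Delta t_j,$$
respectively. Now write
$$D_j=\frac{\Delta w_j-(w_{j-1}/t_{j-1})\Delta t_j}{t_j|I_j|}.$$
The denominator has order $t_j^{p-1}\Delta t_j$. Therefore $D_j=O(1)$, and $D_j$ changes by $O(\theta)$.

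For $C_1$ large, these bounds show that the logarithm of (3.2) changes by at most $\theta B^C$, with $C$ independent of $C_1$. Sum over $i$ and increase $C_1$ if necessary. ∎

### 3.3 Proof of Theorem 2.1

Let $\rho_0=1$ and $\rho_{k+1}=\rho_k^pB^{-C_2}$, where $C_2$ is much larger than $C_1$. Then
$$\log(1/\rho_{R+1})\le Cp^R\log B.$$
It is enough to show that the algorithm fails when $\rho_{R+1}>\eta$. In that case $\rho_k\ge\epsilon$ for all $k\le R+1$.

For $k\le R$, let $\mathcal G_k$ be the event that the queries of the first $k$ rounds are $\rho_k$-generic. The event $\mathcal G_0$ always holds. Treat the output as the only test vector of round $R+1$, and define $\mathcal G_{R+1}$ accordingly. On $\mathcal G_{R+1}$ every hidden coordinate of the output exceeds $\eta$ in modulus. As $d\ge2$, the algorithm then fails.

**Claim.** For $0\le k\le R$ we have $\mathbb P((\mathcal A\cap\mathcal G_k)\setminus\mathcal G_{k+1})\le0.01/(n+1)$.

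*Proof of Claim.* Put $r=\rho_k^pB^{-C_1}$ and $s=\rho_{k+1}<d^{-1/2}$. Fix a transcript $T$ of the first $k$ rounds. It determines the test vectors in $\mathcal G_{k+1}$, which we normalize. If $\mathcal G_{k+1}$ fails, then for some test vector $z$ and some $i\ne l$ the basis lies in
$$\mathcal B=\{E:\ |\langle z,e_i\rangle|<s,\ \ |\langle z,e_l\rangle|\ge d^{-1/2}\}.$$

Let $E\mapsto EQ_m$ rotate the pair $(e_i,e_l)$ in its own plane by the angle $3ms\sqrt d$. Here $1\le m\le M=\lfloor r/(3s\sqrt d)\rfloor$. These maps preserve Haar measure and move each basis vector by at most $r$.

For $E\in\mathcal B$, the projection of $z$ onto that plane makes an angle of at most $s\sqrt d$ with the line through $e_l$. Hence the sets $\mathcal BQ_m$ are pairwise disjoint, and
$$\int_{\mathcal B}\mathbf 1[(E,T)\text{ is }r\text{-stable}]\,f_E(T)\,dE\le\frac2M\sum_{m=1}^M\int_{\mathcal BQ_m}f_E(T)\,dE\le\frac2M\int f_E(T)\,dE.$$
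Sum over $z,i,l$ and integrate over $T$. By Lemma 3.2, the probability in the claim is at most $2n^2d^2/M$. This is small enough when $C_2$ is large. △

Summing over $k$, the algorithm succeeds with probability at most $0.01/0.99$ conditionally on $\mathcal A$. Under this conditioning $F$ is always robust. This proves the theorem. ∎

## 4 Exact gradients and odeco tensors

In this section the contrasts are fixed, $E$ is Haar distributed, and the algorithm is deterministic and receives exact gradients. Let $x_j$ denote the $j$th query in hidden coordinates. The answer in these coordinates is $\psi(x_j)$, with $\psi$ applied coordinatewise. Let
$$W_j=\operatorname{span}\{x_1,\psi(x_1),\dots,x_j,\psi(x_j)\}.$$

### 4.1 Revealing the basis gradually

The following use of rotation invariance is standard for matrix-vector queries; compare [12].

**Lemma 4.1.** *The interaction can be generated so that after $j$ queries only the restriction of $E$ to $W_j$ has been drawn. Given everything drawn so far, $E$ is a uniform isometry from $W_j^\perp$ onto $(EW_j)^\perp$. Moreover, $x_{j+1}\in W_j+\mathbb R\xi_{j+1}$, where $\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors.*

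*Proof.* A Haar matrix conditioned on its restriction to a subspace is uniform on the complement. The next query is determined by what has been drawn. Its component in $EW_j$ has a known preimage. The preimage of its other component is uniform on a sphere in $W_j^\perp$, and we draw it as a multiple of the projection of $\xi_{j+1}$. We then draw the image of the component of $\psi(x_{j+1})$ orthogonal to $W_j+\mathbb Rx_{j+1}$. This determines the answer and preserves the conditional law. ∎

**Proposition 4.2.** *For large $d$, a $\frac14$-recovery needs more than $d/4$ queries.*

*Proof.* If $n\le d/4$, then $\dim W_n^\perp\ge d/2$. So some coordinate vector, say the $i$th, has a projection of length at least $1/\sqrt2$ onto $W_n^\perp$. Given everything drawn, the projection of $e_i$ onto $(EW_n)^\perp$ has this length and a uniform direction. It is within $1/4$ of the projection of one of the $2d$ signed outputs with probability at most $2de^{-cd}$. ∎

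### 4.2 The lower bound in Theorem 2.4

Here $\psi(x)=x^p$. Treat the output as $x_{n+1}$, and put $D=p^n$. By Lemma 4.1, $x_j$ is a linear combination of $\xi_1,\dots,\xi_j,x_1^p,\dots,x_{j-1}^p$. Collect all the coefficients in $\theta\in\mathbb R^k$, where $k=(n+1)^2$.

The $i$th coordinate of the output is then $P_\theta(\zeta_i)$. The points $\zeta_i=(\xi_{1,i},\dots,\xi_{n+1,i})$ are independent standard Gaussians in $\mathbb R^{n+1}$. The polynomial $P_\theta(\zeta)$ has degree at most $D$ in $\zeta$, and degree at most $1+p+\dots+p^n\le2D$ in $\theta$.

Since $\theta$ depends on the $\zeta_i$, our estimates must hold for all $\theta$ at once. We first use the degree to show that no coordinate dominates. We then use the number of parameters to show that two coordinates survive.

Let $\|P\|$ denote the Gaussian $L^2$ norm. Let $\phi_1,\dots,\phi_M$ be an orthonormal basis of the polynomials of degree at most $D$, and put $\Phi=\sum_a\phi_a^2$. Then $P^2\le\Phi\|P\|^2$ for each such polynomial $P$. Since $n+1\le D$, we have $M=\binom{n+1+D}{D}\le4^D$. Fact A.1 gives $\mathbb E\Phi^2\le M^29^D\le144^D$.

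**Lemma 4.3.** *With probability at least $1-68\cdot144^D/d$, every coordinate of the output has modulus at most $1/2$.*

*Proof.* Let $\Gamma$ be the Gram matrix of the $\phi_a$ under the empirical measure of the $\zeta_i$. Then $\mathbb E\|\Gamma-I\|_F^2\le\mathbb E\Phi^2/d$. By Markov's inequality, both $\|\Gamma-I\|\le1/2$ and $\max_i\Phi(\zeta_i)\le d/8$ hold with the stated probability. On this event, every $P$ of degree at most $D$ satisfies
$$\max_iP(\zeta_i)^2\le\frac d8\|P\|^2\le\frac14\sum_iP(\zeta_i)^2.\qquad∎$$

The next proof uses unbalanced double sampling, as in the theory of $\varepsilon$-nets [13].

**Lemma 4.4.** *If $d\ge40k$, then with probability at least $0.9$ two coordinates of the output have modulus at least $(CD)^{-2D}d^{-1/2}$.*

*Proof.* For $P_\theta\ne0$ let $S_\theta=\{\zeta:|P_\theta(\zeta)|\le t\|P_\theta\|\}$, where $t=(CD)^{-2D}$. By Fact A.2 we can choose $C$ so that every $S_\theta$ has Gaussian measure at most $1/(8D)$. Let $h=\lfloor d/2\rfloor$, and let $\pi$ be the probability that some $S_\theta$ contains $\zeta_1,\dots,\zeta_h$.

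Extend these $h$ points by fresh independent ones to a sample of size $4Dh$. A given $S_\theta$ contains at most $h$ of the fresh points with probability at least $1/2$. So, with probability at least $\pi/2$, some $S_\theta$ contains the first $h$ points and at most $2h$ points in all.

Now condition on the unordered sample. Membership of a point in $S_\theta$ is determined by the sign of $P_\theta(\zeta)^2-t^2\|P_\theta\|^2$, which has degree at most $4D$ in $\theta$. By Fact A.3, the $S_\theta$ cut out at most $(128eD^2y)^k$ subsets of the sample, where $y=h/k\ge20$. A subset of size at most $2h$ contains the first $h$ points with probability at most $(2D)^{-h}$. Therefore
$$\pi/2\le\big(128eD^2y\,(2D)^{-y}\big)^k\le0.007.$$

The same bound holds for $\zeta_{h+1},\dots,\zeta_{2h}$. With probability at least $0.97$, every nonzero $P_\theta$ thus exceeds $t\|P_\theta\|$ in modulus at two of the points. With probability at least $0.99$ we also have $\sum_i\Phi(\zeta_i)\le100d4^D$. For the output, this gives
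$$1=\sum_iP_\theta(\zeta_i)^2\le100d4^D\|P_\theta\|^2.$$
The lemma follows after increasing $C$. ∎

For a successful algorithm, Lemma 4.3 gives $\log d\le CD$. If $d\ge40(n+1)^2$, Lemma 4.4 gives $\log(1/\eta)\le2D\log(CD)+\log d$. Together they yield $\log(d/\eta)\le C(n+1)p^n$. This proves the lower bounds in Theorem 2.4.

### 4.3 The upper bound in Theorem 2.4

**Gradient iteration.** We include the standard argument. Start from a Gaussian vector. With probability $0.99$, the second largest modulus $s$ of its coordinates is at most $C\sqrt{\log d}$. Given $s$, the largest is a half-normal variable conditioned to exceed $s$, and has density at most $s+1$. So their ratio is at least $1+c/\log d$ with probability $0.9$. After $n$ steps the error is at most $C\sqrt d\,(1+c/\log d)^{-p^n}$. Hence $O(\log\log(d/\eta))$ queries suffice.

**Exact recovery.** We combine the baby-step giant-step methods of Paterson and Stockmeyer [14] and Shoup [15]. By polarization, $2^p$ queries give the coordinatewise product of any $p$ vectors in the hidden basis.

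Take a Gaussian $x$ and let $A=\operatorname{diag}(\lambda_i)$, with $\lambda_i=x_i^{p-1}$. The $\lambda_i$ are almost surely distinct and nonzero. Let $s=\lceil\sqrt{2d}\rceil$.

First compute $A^ax$ for $a<s$, using $Av=x^{p-1}\cdot v$. After this, multiplication by $A^s$ also costs $O(1)$ queries, because
$$A^sv=(A^{s-1}x)\cdot x^{p-2}\cdot v.$$
Compute $A^{sb}x$ for $b<s$. The inner products $\langle A^ax,A^{sb}x\rangle$ give the moments $\sum_ix_i^2\lambda_i^j$ for all $j<2d$. These determine the $\lambda_i$ by Prony's method.

Let $Q(t)=\prod_{i\ne1}(t-\lambda_i)$, and write $Q(t)=\sum_{b<s}t^{sb}Q_b(t)$ with $\deg Q_b<s$. Each $Q_b(A)x$ is a combination of known vectors. Horner's rule in $A^s$ now gives $Q(A)x$, which is a nonzero multiple of $e_1$. The total is $O(\sqrt d)$ queries. This completes the proof of Theorem 2.4. ∎

## 5 Algorithms attaining the lower bounds

The proof of Theorem 2.2 has three elements.

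1. *Isolating coordinates.* We build a few vectors with random approximate supports. Their products cost $O(1)$ queries each and often have a single hidden coordinate left.
2. *One orbit for many vectors.* We store many approximate basis vectors in one vector, at different scales, and refine them together.
3. *Differences at a random scale.* A finite-difference Hessian has accuracy $L^{-c}$. This accounts for the denominator in $\ell$.

In Sections 5.1 and 5.2 we assume $\gamma=\delta$. The exponent $C_*$ is chosen last. Thus any fixed power of $dL$ may be assumed smaller than any fixed positive power of $1/\epsilon$.

### 5.1 Isolating coordinates

Put $b=\frac12\min\{1,p-1\}$. For nonzero $z,v$, let $\bar z=z/(2\|z\|)$ and
$$z\star v=\frac{(2\|z\|)^{p-1}\|v\|}{\sqrt\epsilon}\Big[\widehat{\nabla F}\Big(\bar z+\sqrt\epsilon\frac v{\|v\|}\Big)-\widehat{\nabla F}(\bar z)\Big].$$
Set $z\star v=0$ if either vector is zero.

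**Lemma 5.1.** *We have $z\star v=\Delta v+O(\epsilon^b\|z\|^{p-1}\|v\|)$, where $\Delta$ is diagonal in the hidden basis and*
$$\kappa^{-1}|z_i|^{p-1}\le|\Delta_{ii}|\le\kappa|z_i|^{p-1}$$
*for a constant $\kappa\ge1$. The matrix $\Delta$ may depend on $v$, but the signs of its entries do not.*

*Proof.* By the mean value theorem, the exact difference quotient multiplies the $i$th coordinate by $\psi_i'(\bar z_i+t_i)$, where $|t_i|\le\sqrt\epsilon$. If $|\bar z_i|\ge2\sqrt\epsilon$, then (2.1) shows that this number has the sign of $\psi_i'(\bar z_i)$ and has order $|\bar z_i|^{p-1}$. Otherwise replace it by $\psi_i'(\bar z_i)$, with error $O(\epsilon^{(p-1)/2})$. The oracle error contributes $O(\sqrt\epsilon)$. Rescaling gives the claim. ∎

The random intersections below are in the spirit of Valiant and Vazirani [16].

**Proposition 5.2.** *If $\epsilon\le d^{-C_*}$, then $O(d+\sqrt d\,L^p)$ queries give a $C_0\epsilon$-recovery with probability at least $0.9$.*

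*Proof.* Draw a uniform unit vector $v$. With probability $0.99$, all $|v_i|\ge cd^{-3/2}$, and we assume this.

The algorithm runs in stages. At the start of a stage, let $U$ be the set of indices not yet found, and let $m=|U|$. Subtract from $v$ its projections on the vectors already found. The result $v'$ is within $O(d\epsilon)$ of $\sum_{i\in U}v_ie_i$.

Set
$$s=2(p-1),\qquad k=\lceil2+2s\rceil,\qquad\rho=(2m)^{-1/k}/K,\qquad\theta=(2\kappa^2L^{p-1})^{-1}.$$
A small constant $\lambda$ and then a large constant $K$ are chosen below.

**Masks.** Draw a standard Gaussian $z$. Starting from $w=v$, apply
$$w\leftarrow w-\theta\,z\star(z\star w)$$
a total of $\lceil\lambda L\rho^{-s}/\theta\rceil$ times. We call the result a mask.

Except with probability $2de^{-L/2}$, all $|z_i|\le\sqrt L$. Each step then multiplies $w_i$ by $1-\theta r_i$, where
$$\kappa^{-2}|z_i|^s\le r_i\le\kappa^2|z_i|^s\le1/(2\theta).$$
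It also adds an error of norm at most $(dL)^C\epsilon^b\|w\|$. The diagonal maps are contractions, so the errors at most add up. Thus $\|w\|\le2$ throughout, and at the end
$$w_i=\Gamma_iv_i+O(\epsilon^{b/2}),\qquad\epsilon^{C\lambda(|z_i|/\rho)^s}\le\Gamma_i\le\epsilon^{c\lambda(|z_i|/\rho)^s}.\tag{5.1}$$
The constants in the exponents do not depend on $\lambda$ or $K$.

**Products.** Build $k$ families of $\lceil1/\rho\rceil$ masks from independent Gaussians. This costs $O(\rho^{-1-s}L^p)=O(\sqrt m\,L^p)$ queries. For each of the $O(m)$ tuples $(w^1,\dots,w^k)$ with one mask from each family, compute
$$y=w^1\star\big(w^2\star\cdots(w^k\star v')\big).$$
Say that the tuple *isolates* $i\in U$ if its Gaussians $z^1,\dots,z^k$ satisfy
$$\max_a|z^a_i|\le\rho,\qquad\max_a|z^a_j|>K\rho\quad\text{for all }j\in U\setminus\{i\}.$$

Suppose it does. For $\lambda$ small enough, (5.1) and Lemma 5.1 give $|y_i|\ge\epsilon^{b^2/4}$. Choose $K$ so that $c\lambda K^s\ge b$. For each $j\in U\setminus\{i\}$, some mask then has $|w_j^a|\le C\epsilon^{b/2}$. It follows that $|y_j|\le C\epsilon^{b^2}$ for all $j\ne i$, including those outside $U$. So $u=y/\|y\|$ is within $\epsilon^{b^2/2}$ of $\pm e_i$.

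Each $i\in U$ is isolated by some tuple with probability at least $c$. Indeed, with constant probability every family has a member with $|z_i|\le\rho$. Take the first such member of each family. This choice depends only on $i$th coordinates. The probability that some other $j\in U$ violates isolation is therefore at most $m(K\rho)^k=1/2$.

**Verification.** For every tuple with $y\ne0$, draw a fresh uniform unit vector $\zeta\perp u$. Accept $u$ if $\|u\star\zeta\|\le\epsilon^{b^3/2}$.

If the tuple isolates $i$, then $|\zeta_i|$ and all $|u_j|$ with $j\ne i$ are at most $\epsilon^{b^2/2}$. Hence $\|u\star\zeta\|\le C\epsilon^{b^3}$, and $u$ is accepted.

Conversely, let $u_j$ be a coordinate of second largest modulus, so $u_j^2\le1/2$. Except with probability $C\sqrt d\,\epsilon^{b^3/4}$, we have $|\zeta_j|\ge\epsilon^{b^3/4}$. Acceptance then implies $|u_j|^{p-1}\le C\epsilon^{b^3/4}$. So $u$ is within $\epsilon^c$ of a signed basis vector.

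Bring each accepted vector to accuracy $C_0\epsilon$ with $O(1)$ steps, using Lemma 2.5. Discard repetitions up to sign. This ends the stage.

**Total cost.** Let $m_t$ be the number of missing vectors after $t$ stages. For the analysis, set it to zero once an exceptional event has occurred. Then $\mathbb Em_t\le(1-c)^td$. A stage costs $O(m+\sqrt m\,L^p)$ queries, so the expected total is $O(d+\sqrt d\,L^p)$.

Each mask or test is exceptional with conditional probability at most $\epsilon^c$. The probability of any exception is thus at most $(dL)^C\epsilon^c\le0.01$. By Markov's inequality, we may stop at a constant multiple of the expected cost and lose only another $0.01$. ∎

### 5.2 One orbit for many vectors

**Proposition 5.3.** *Suppose that $s$ distinct hidden vectors are known to accuracy $2^{-A}$, where $Cs^C\log d\le A\le L$. Then $\log_p(L/A)+O(s)$ queries give all of them to accuracy $C_0\epsilon$.*

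*Proof.* Define the *depth* of coordinate $i$ of a unit vector $x$ by
$$a_i(x)=\min\{\log(1/|x_i|),\ L/2\}.$$
By (2.1), $cd^{-p/2}\le\|\widehat{\nabla F}(x)\|\le C$. Hence $\max\{|\hat G(x)_i|,\sqrt\epsilon\}$ is within a factor $d^C$ of $\max\{|x_i|^p,\sqrt\epsilon\}$. Iterating gives
$$a_i(\hat G^n(x))=\min\{p^na_i(x),\ L/2\}+O(p^n\log d).\tag{5.2}$$

Label the given vectors $\mu_0,\dots,\mu_{s-1}$. Write each label in binary as $b_1(i)\cdots b_J(i)$, where $J=\lceil\log s\rceil$. For a string $\omega$ of length $j$, let $S_\omega$ be the set of labels with prefix $\omega$. Fix a constant integer $k$ with $P=p^k\ge4$. For $i\in S_\omega$ define
$$c_\omega(i)=\sum_{l>j}b_l(i)P^{j+1-l}\in[0,4/3].$$
The least label in a nonempty $S_\omega$ has $c_\omega(i)=0$. If $i\in S_{\omega b}$ for a bit $b$, then
$$c_\omega(i)=b+c_{\omega b}(i)/P.\tag{5.3}$$

Say that $x$ *encodes $\omega$ with error $\tau$* if $a_i(x)$ is within $\tau$ of $c_\omega(i)L/8$ for $i\in S_\omega$, and within $\tau$ of $L/2$ for all other coordinates.

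**Encoding the root.** Let $n=\lceil\log_p(L/A)\rceil$ and $H=p^{-n}L/8\le A/8$. Normalize the vector
$$\sum_i2^{-Hc_\emptyset(i)}\mu_i.$$
Its labelled coordinates have depth $Hc_\emptyset(i)+O(\log d)$. The others have depth at least $\min\{A,L/2\}-O(\log d)$. By (5.2), after $n$ steps of $\hat G$ it encodes the empty string with error $C(L/A)\log d$.

**Decoding.** Suppose that $x$ encodes $\omega$ with error $\tau$, where $\log d\le\tau\le L/100$. We recover the vectors of $S_\omega$ recursively.

If $|\omega|=J$, then $x$ is within $\epsilon^{1/3}$ of the one remaining vector, up to sign. Lemma 2.5 finishes in $O(1)$ steps.

Otherwise, apply $k$ steps to $x$. Coordinates in $S_{\omega1}$ reach depth $L/2-O(\tau)$, because $PL/8\ge L/2$. By (5.2) and (5.3), the result encodes $\omega0$ with error $C\tau$. Decode it.

If $S_{\omega1}$ is nonempty, return to the stored vector $x$ and subtract its projections on the vectors just recovered. This deletes the coordinates in $S_{\omega0}$, up to an error $Cd\epsilon\le\sqrt\epsilon$. The remaining vector has norm $2^{-L/8+O(\tau)}$.

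After normalization, each $i\in S_{\omega1}$ has depth $(c_\omega(i)-1)L/8+O(\tau)$. All other coordinates have depth at least $3L/8-O(\tau)$. After $k$ more steps, this vector encodes $\omega1$ with error $C\tau$. Decode it as well.

The error grows by a constant factor at each level. It never exceeds $C^{J+1}(L/A)\log d$, which is at most $L/100$ by the hypothesis on $A$. The recursion has $O(s)$ nodes, and each costs $O(1)$ queries. ∎

### 5.3 Differences at a random scale

We now allow $\gamma\le\delta$. The next lemma rests on the fact that a Lipschitz function is nearly affine at most scales; compare Dorronsoro [17].

**Lemma 5.4.** *There is $C_3$ with the following property. Suppose that $\log L\ge C_3^d$ and that a $2^{-C_3^d}$-recovery $\mu_1,\dots,\mu_d$ is known. Then one round of $d+1$ queries gives an $L^{-1/3}$-recovery with probability at least $0.99$.*

*Proof.* Let $s_1=1/8$ and $s_{i+1}=c_1s_i^{(q-1)/(p-1)}$, with $c_1$ small. Then $\log(1/s_d)\le C^d$. Let $x=\sum_i\zeta_i\mu_i$, where the $\zeta_i$ are independent and uniform on $[s_i,2s_i]$. Let $t=2^{-\nu}$, where $\nu$ is a uniform integer in $[L/4,L/2]$. For the ambient standard basis $v_1,\dots,v_d$, define a matrix $H$ by
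$$Hv_j=\big(\widehat{\nabla F}(x+tv_j)-\widehat{\nabla F}(x)\big)/t.$$

We compare $H$ with $H_0=\sum_iD_ie_ie_i^T$, where $D_i=(\psi_i(x_i+t)-\psi_i(x_i))/t$. For $C_3$ large, all points of $[x_i,x_i+t]$ have modulus between $s_i/2$ and $3s_i$. Thus $cs_i^{q-1}\le|D_i|\le Cs_i^{p-1}$. For $c_1$ small this gives $|D_{i+1}|\le|D_i|/2$. So the eigenvalue gaps of $H_0$ are at least $cs_d^{q-1}$.

Fix $i,j$. Let $a=\langle v_j,e_i\rangle$ and $\phi=\psi_i'\mathbf 1_{[-1,1]}$. Up to an error $O(\sqrt\epsilon)$, the entry $\langle(H-H_0)v_j,e_i\rangle$ equals $R_t(x_i)$, where
$$R_t(s)=\frac1t\int_s^{s+at}\phi-\frac at\int_s^{s+t}\phi .$$
The Fourier transform of $R_t$ is $\hat\phi(\omega)\,m(t\omega)$, where
$$m(r)=\frac{e^{\mathrm iar}-1-a(e^{\mathrm ir}-1)}{\mathrm ir},\qquad|m(r)|\le\min\{|r|,4/|r|\}.$$
Parseval's identity gives $\sum_\nu\|R_{2^{-\nu}}\|_2^2\le C\|\phi\|_2^2\le C$. The density of $x_i$ is at most $2/s_d$. Therefore
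$$\mathbb E\|H-H_0\|_F^2\le Cd^2/(s_dL).$$

By Markov's inequality and Fact A.4, with probability $0.99$ the eigenvectors of $(H+H^T)/2$ have error at most $Cd\,s_d^{-q}L^{-1/2}$. This is at most $L^{-1/3}$ when $C_3$ is large. ∎

### 5.4 Proofs of Theorem 2.2 and Corollary 2.3

An $\epsilon$-approximation is also a $2^{-L'}$-approximation for every $L'\le L$. We say that we *reach level $L'$* when we have a $C_02^{-L'}$-recovery. We first reach level $L_3=\min\{L,2C_3^d\}$.

For general $\gamma\le\delta$ we use the main perturbation theorem of [1], stated as Fact A.5, followed by one gradient step for each vector. This costs $d^C$ queries.

For $\gamma=\delta$ we use three steps, stopping early if level $L$ is reached.

1. Reach $L_1=\min\{L,Cd^{1/(2p)}\}$ by Proposition 5.2. This costs $O(d)$ queries.
2. Reach $L_2=\min\{L,Cd^C\}$ by applying Proposition 5.3 to groups of at most $s=\lceil d^c\rceil$ vectors, with $A=L_1/2$. Each group costs $O(\log d+s)=O(s)$, so the total is $O(d)$.
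3. Reach $L_3$ by applying Proposition 5.3 to all $d$ vectors, with $A=L_2/2$. This costs $O(d)$.

The exponent $c$ is taken small and the other constants large, so that the hypotheses of the propositions hold. We also enlarge $C_3$ so that $C_3^d/3\ge L_2$.

If $L_3=L$, we are done. Otherwise there are two cases.

- If $\log L<C_3^d$, keep the present vectors and put $A=C_3^d$.
- If $\log L\ge C_3^d$, apply Lemma 5.4 and put $A=\frac13\log L$.

In both cases we have a $2^{-A}$-recovery with $\log_p(L/A)\le\ell+C$. Lemma 2.5, applied to one vector or to all vectors in parallel, gives part 1 of Theorem 2.2. Proposition 5.3 with $s=d$ gives part 2. The total failure probability is less than $1/3$.

For Corollary 2.3, note that $C_0\epsilon\le\sqrt\epsilon\le1/4$. Proposition 4.2 gives $N\ge d/4-C$. If $N\le L$, then Theorem 2.1 with $\eta=\sqrt\epsilon$ gives
$$N\ge\log_p\frac{L/2}{\log(dL^2)}-C\ge\ell-\log_p\log d-C.$$
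If $N>L$, the same bound is immediate. ∎

## Appendix A Auxiliary results

In Facts A.1 and A.2, $P$ is a nonzero polynomial of degree at most $D\ge1$ in any number of independent standard Gaussians, and $\|P\|^2=\mathbb EP^2$.

**Fact A.1 (Hypercontractivity [18]).** $\mathbb EP^4\le9^D\|P\|^4$.

**Fact A.2 (Carbery and Wright [19]).** For $t>0$, $\mathbb P(|P|\le t\|P\|)\le CDt^{1/D}$, where $C$ is universal.

**Fact A.3 (Warren's bound, in the form of [20]).** A list of $N\ge k$ real polynomials of degree at most $D$ in $k$ variables takes at most $(8eDN/k)^k$ sign patterns in $\{-,0,+\}^N$.

**Fact A.4 (Davis and Kahan [21]).** Let $H_0$ and $H$ be symmetric, and suppose the eigenvalues of $H_0$ are separated by at least $g>0$. Then corresponding unit eigenvectors agree, up to sign, to within $C\|H-H_0\|/g$.

**Fact A.5 (Belkin, Rademacher and Voss [1, Section 6]).** Let $F$ be robust and $\epsilon\le d^{-C}$. With suitable parameters, RobustGI-Recovery makes at most $d^C\log\log(1/\epsilon)$ queries to an $\epsilon$-approximation and returns a $C\epsilon$-recovery with probability at least $0.9$.
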